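\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\Rs}{R^{\star}}
\newcommand{\Ss}{S^{\star}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}

\title{\Large\bf Robust Assortment Lotteries from Observational Data:\\
A Fair Coin Squares the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust assortment optimization protects a seller against customers whose preferences drift away from those in the data.
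For a Kullback--Leibler (KL) ball around a multinomial logit model, \citet{lu2026} showed that the minimax suboptimality is of order $K/\sqrt{\nmin}$, and $\sqrt{K/\nmin}$ under uniform revenues.
Here $K$ is the capacity and $\nmin$ counts the displays of the least displayed optimal item.
Their objective can be written with a ball of choice probabilities or with a ball of utility distributions, and the two agree on every single assortment.
We ask what happens under the second description when the seller may randomize.
At any fixed radius, and with the optimal robust revenue bounded away from zero, we prove that both minimax rates are \emph{squared}: they become $K^2/\nmin$ and $K/\nmin$, up to logarithms.
A fair coin between two assortments attains these rates in polynomial time, with the same benchmark and the same item-wise coverage.
Beyond an explicit sample size, which involves no revenue gap, the coin is at least as good as the optimal robust assortment itself.
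We also solve the unconstrained planning problem over all lotteries exactly: an explicit mixture of revenue-ordered assortments is optimal.
\end{abstract}

\section{Introduction}

A seller who fits a choice model to past transactions must use the resulting assortment on future customers, whose tastes may differ.
\citet{lu2026} gave this problem a statistical theory.
Their data follow a multinomial logit (MNL) model, and an assortment is scored by its worst expected revenue over a KL ball around that model.
They showed that the data need only cover each item of the optimal robust assortment, and they proved matching bounds of order $1/\sqrt{\nmin}$.

Their constant-radius objective has two descriptions.
In one, the adversary perturbs the choice probabilities of the offered assortment.
In the other, due to \citet{jin2022}, it perturbs the Gumbel law of the customers' utilities.
For a single assortment these are the same problem.
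They differ once the seller draws a fresh assortment for each customer, because a shift in utilities produces one population that must face every draw.

For example, take two items with unit revenue and unit attraction, and room to display one.
Either item earns $0$ or $1$ with equal probability.
A fair coin between them earns, averaged over the coin, $0$, $1/2$ or $1$ with equal probability.
The mean is unchanged, but the KL cost of driving revenue to zero rises from $\log 2$ to $\log 3$.
Thus mixing pays when two different assortments are nearly tied.
Near ties are also what make learning hard, which suggests the following question.
\begin{center}
\emph{Can the gain from mixing assortments pay for the error in choosing among them,\\
with no more data than item-wise coverage?}
\end{center}
We show that it pays for the entire first-order error.

\subsection{Contributions}

\paragraph{Problem formulation and planning.}
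We extend the utility description to lotteries over assortments.
Without a capacity constraint we construct a saddle point of the resulting game by one forward recursion (Theorem~\ref{thm:plan}).
The optimal lottery mixes revenue-ordered assortments, and under a simple condition it strictly beats every single assortment.

\paragraph{Algorithm design and analysis.}
For any capacity, our algorithm solves a pessimistic robust problem, finds a second assortment by rewarding disagreement with the first, and tosses a fair coin between them.
Its suboptimality is $\widetilde O(K^2/\nmin)$, and $\widetilde O(K/\nmin)$ under uniform revenues (Theorem~\ref{thm:upper}).
These rates lie below the lower bounds of \citet{lu2026} for single assortments; see Table~\ref{tab}.

\paragraph{Lower bounds and scope.}
No lottery improves on the new rates beyond logarithms (Theorem~\ref{thm:lower}).
The improvement is impossible if the optimal robust revenue may vanish, and it is impossible in the varying-radius model of \citet{lu2026} (Proposition~\ref{prop:limits}).
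Our learning benchmark is theirs, namely the best single assortment, and we do not claim to learn the best lottery.
Our constants are explicit but very large, and the dependence on the radius and the optimal revenue is not optimized.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Output & General revenues & Uniform revenues\\ \hline
\citet{han2025} & assortment, non-robust & $K/\sqrt{\nmin}$ & $\sqrt{K/\nmin}$\\ \hline
\citet{lu2026} & assortment, robust & $K/\sqrt{\nmin}$ & $\sqrt{K/\nmin}$\\ \hline\hline
This work & lottery, robust & $K^2/\nmin$ & $K/\nmin$\\ \hline
\end{tabular}
\caption{\small Minimax suboptimality against the best single assortment, up to logarithms, for bounded attractions.
The robust rows fix the radius, and the last row also fixes a positive lower bound on the optimal robust revenue.
The hard instances behind the second row satisfy such a bound.}
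\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Robust and randomized assortment optimization.}
Revenue-ordered assortments are optimal for the unconstrained MNL model \citep{talluri2004} and remain so under parameter uncertainty \citep{rt2012}.
That randomization can help against ambiguity is known in general \citep{delage2019}, and was shown for assortments by \citet{wang2024}.
They treat MNL, Markov chain and ranking models with a given uncertainty set.
When only the MNL parameters are uncertain and there is no capacity constraint, lotteries do not help.
Theorem~\ref{thm:plan} shows that the utility ball of \citet{jin2022} behaves differently.

\paragraph{Data-driven assortment optimization.}
Pessimistic offline methods were developed by \citet{dong2023}, \citet{han2025}, \citet{lu2026} and, with features, \citet{zhang2026}.
Item-wise coverage is due to \citet{han2025}.
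We reuse their idea of pessimistic rank-breaking, and the monotonicity argument of \citet{lu2026}.
To our knowledge, the effect of lotteries on the minimax rate has not been studied.

\paragraph{Aggregation and fast rates.}
For curved losses, mixing predictors gives faster rates than selecting one.
Our two-step design borrows from the star algorithm of \citet{audibert2007}, its midpoint variant \citep{kanade2022} and $Q$-aggregation \citep{lecue2014}.
Fast rates for other KL-robust problems appear in \citet{sahu2025} and \citet{mandal2026}.
In our problem revenue is linear in the lottery, so all curvature comes from the adversary.
Moreover, utilities are never observed, the candidates are exponentially many, and most of them may be uncovered by the data.

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$, $v(S)=\sum_{i\in S}v_i$, and $(x)_+=\max\{x,0\}$.
The symmetric difference is $\triangle$, and vector inequalities are coordinatewise.
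For $x\in\mathbb R^N$, $\Top(x)$ is the set of indices of its $K$ largest strictly positive coordinates, or of all positive coordinates if there are fewer.
Ties are broken arbitrarily.

\section{Preliminaries of Robust Assortment Lotteries}

\subsection{Problem Setups}

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an attraction $v_i\in[0,v_{\max}]$.
The no-purchase option has $r_0=0$ and $v_0=1$.
A customer is a vector $X=(X_0,\dots,X_N)$.
Under the nominal law $\PP_v$, the $X_i$ are independent exponentials with rates $v_i$, and $X_i=\infty$ if $v_i=0$.
The variables $-\log X_i$ are the usual Gumbel utilities.
Offered $S$, the customer chooses $I(S)=\arg\min_{i\in S_+}X_i$ and pays $f(S)=r_{I(S)}$.
This is the MNL model: $\PP_v(I(S)=i)=v_i/(1+v(S))$.
A plain $\E$ refers to $\PP_v$.

\paragraph{Robust revenue of a lottery.}
A lottery $\pi$ is a distribution over assortments of size at most $K$.
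Put $f(\pi)=\sum_S\pi(S)f(S)$ and, for a radius $\rho>0$,
\begin{equation}\label{eq:obj}
R_\rho(\pi;v)=\inf_{\KL(\QQ\|\PP_v)\le\rho}\E_\QQ[f(\pi)].
\end{equation}
The adversary knows $\pi$ and chooses one population $\QQ$.
For a single assortment, \eqref{eq:obj} is the constant-radius objective of \citet{lu2026}.
If the adversary could instead shift each drawn assortment separately, the value would be $\sum_S\pi(S)R_\rho(S;v)$ and lotteries would bring nothing.

\paragraph{Dual formulation.}
For bounded $g$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_\QQ[g]\le\KL(\QQ\|\PP_v)+\log\E[e^g],
\end{equation}
with equality exactly when $d\QQ/d\PP_v\propto e^g$.
The associated duality \citep{hu2013} is
\begin{equation}\label{eq:dual}
R_\rho(\pi;v)=\sup_{s>0}H(\pi,s;v),\qquad
H(\pi,s;v)=-\frac1s\Big(\rho+\log\E_{\PP_v}\big[e^{-sf(\pi)}\big]\Big).
\end{equation}
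Define $z_i(s,t)=\exp(\rho-s(r_i-t))$. For a single assortment,
\begin{equation}\label{eq:linear}
H(S,s;v)-t\quad\text{has the same sign as}\quad\sum_{i\in S_+}v_i\big(1-z_i(s,t)\big).
\end{equation}

\subsection{Data-Driven Learning of a Robust Lottery}

The data are pairs $(S_k,i_k)$, $k\in[n]$, with $|S_k|\le K$.
We condition on the displayed assortments and assume that the choices are then independent draws from the nominal model.
Let $\Ss$ maximize $R_\rho(S;v)$ over $|S|\le K$, with any items of zero attraction removed. Set
\[
\Rs=R_\rho(\Ss;v),\qquad n_i=\sum_{k=1}^n\mathbf 1\{i\in S_k\},\qquad
\nmin=\min_{i\in\Ss}n_i,\qquad \SubOpt(\pi)=\Rs-R_\rho(\pi;v).
\]
On single assortments this is the suboptimality of \citet{lu2026}. On lotteries it can be negative.

\section{Solving the Optimal Robust Lottery with Known Nominal Model}

In this section $K=N$.
Items with $v_i=0$ or $r_i=0$ never raise $f$, so we delete them.
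Sort the rest so that $r_1\ge\dots\ge r_N>r_{N+1}:=0$.
Let $V(\rho)=\max_\pi R_\rho(\pi;v)$, so that $V(0)$ is the nominal optimal revenue.

Fix a target $t\in(0,V(0))$, and put $k^\star=|\{i:r_i>t\}|$ and $q_k=v_k/(1+v([k]))$.
Start from the point mass $\nu_0$ at option $0$. For $k=1,\dots,k^\star$ define
\begin{equation}\label{eq:rec}
\nu_k(i)=Z_k^{-1}e^{-\beta_kr_i}\big[(1-q_k)\nu_{k-1}(i)+q_k\mathbf 1\{i=k\}\big].
\end{equation}
Here $Z_k$ normalizes $\nu_k$, and $\beta_k\ge0$ is the least number for which
$\bar r_k:=\sum_i\nu_k(i)r_i\le\max\{r_{k+1},t\}$.
It exists because the mean decreases continuously to $0$ as $\beta_k\to\infty$.

\begin{theorem}[Optimal lottery without size constraints]\label{thm:plan}
The sum $s=\sum_k\beta_k$ is positive.
At radius $\rho(t)=-st-\sum_k\log Z_k$, the lottery $\pi_t$ that offers $[k]$ with probability $\beta_k/s$ is optimal among all lotteries, and its robust revenue is $t$.
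The map $t\mapsto\rho(t)$ is a decreasing bijection from $(0,V(0))$ onto $(0,\log(1+v([N])))$, and $V$ vanishes at all larger radii.
If some item has $t<r_j<V(0)$, then every single assortment is strictly worse than $\pi_t$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

The recursion solves at most $N$ monotone scalar equations, and a prescribed radius is reached by bisection on $t$.
Only the last weight $\beta_{k^\star}$ depends on $t$, so the optimal lotteries for all radii are truncations of one sequence.
The proof also gives a population against which no assortment earns more than $t$.
Hence $\pi_t$ has the same worst-case revenue as a seller who observes the shift and then reoptimizes.

\section{Learning a Robust Lottery from Data}\label{sec:alg}

We return to an arbitrary capacity $K$.
Algorithm~\ref{alg} takes a failure probability $\delta\in(0,1)$ and uses
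\begin{equation}\label{eq:par}
\ell=\log\frac{4N}{\delta},\qquad L=2+\log(1+Kv_{\max}),\qquad \omega=\frac\rho L,\qquad
\sigma=\frac{\omega^2}{1000},\qquad \kappa(t)=\frac{\omega\sigma^2t^3}{250L}.
\end{equation}
It needs an upper bound $v_{\max}$, but it does not need $\Rs$ or $\nmin$.

\paragraph{Pessimistic estimation.}
Let $\tau_i$ count the purchases of item $i$, and let $\tau_i^0$ count the no-purchases while $i$ was displayed. Set $u_0=1$ and
\begin{equation}\label{eq:u}
u_i=\bigg(\frac{(\sqrt{\tau_i}-\sqrt\ell)_+}{\sqrt{\tau_i^0}+\sqrt\ell}\bigg)^2 .
\end{equation}

\paragraph{Two assortments.}
Let $m=\lceil\sqrt n\rceil$ and $\cG=\{\rho m/j:j\in[m]\}$. For $s\in\cG$ define
\begin{equation}\label{eq:T}
T(s)=\max_{|S|\le K}H(S,s;u),\qquad A_s=\Top\Big(\big(u_i(1-z_i(s,T(s)))\big)_{i\in[N]}\Big).
\end{equation}
By \eqref{eq:linear}, $A_s$ attains $T(s)$.
Computing $T(s)$ is a nominal MNL problem with revenues $1-e^{-sr_i}$, which is solvable in polynomial time \citep{rss2010}.
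The first assortment is the best $A_s$.
The second hedges against error in the dual variable when that variable is ambiguous, and against error in the ranking of items otherwise.

\begin{algorithm}[h]
\caption{Hedged Robust Rank-Breaking}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $u$ by \eqref{eq:u}, and $T(s),A_s$ for all $s\in\cG$ by \eqref{eq:T}.
\STATE Let $\hat s$ maximize $T$ on $\cG$. Set $\hat t=T(\hat s)$, $A=A_{\hat s}$ and $\hat z_i=z_i(\hat s,\hat t)$.
\IF{some $s\in\cG$ has $|s-\hat s|>\sigma$ and $T(s)\ge\hat t-\kappa(\hat t)$}
\STATE Set $B=A_s$.
\ELSE
\STATE Set $g_i=1-\hat z_i-10\sigma$ for $i\in A$ and $g_i=1-\hat z_i+10\sigma$ for $i\notin A$.
\STATE Set $B=\Top((u_ig_i)_{i\in[N]})$.
\ENDIF
\STATE \textbf{Output:} the lottery $\hat\pi$ that offers $A$ and $B$ with probability $1/2$ each.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of Hedged Robust Rank-Breaking}

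\subsection{Suboptimality Upper Bounds}

If $\Rs=0$, every lottery has $\SubOpt\le0$, so we assume $\Rs>0$. Put
\[
\Lambda=\frac{8(1+v_{\max})^2K^2\ell}{\nmin}\ \text{ in general},\qquad
\Lambda=\frac{8(1+v_{\max})K\ell}{\nmin}\ \text{ if all revenues are equal}.
\]

\begin{theorem}[Suboptimality of Algorithm~\ref{alg}]\label{thm:upper}
With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] If $25\Lambda\le\kappa(\Rs/2)^2$, then $\SubOpt(\hat\pi)\le4000\,L^2\rho^{-3}\Lambda$.
\item[(ii)] If in addition $n_i\ge32(1+v_i)(1+Kv_{\max})\ell/(\sigma^2v_i)$ for all $i\in\Ss$, then $\SubOpt(\hat\pi)\le0$.
\item[(iii)] For every sample size, $\SubOpt(\hat\pi)\le25\Lambda/\kappa(\Rs/2)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We make three remarks.
\emph{First,} only the items of $\Ss$ need to be covered, although the lottery may use other items.
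\emph{Second,} $\Rs$ enters (i) only through the burn-in, which is of order $K^2$, or $K$ under uniform revenues, up to logarithms.
This is also the order at which the single-assortment rates fall below one.
\emph{Third,} (ii) assumes no gap between $\Ss$ and its competitors.
It applies, for instance, to the hard instances of \citet{lu2026} once $\nmin\ge\widetilde\Omega_\rho(K^2)$.

\subsection{Minimax Lower Bounds}

\begin{theorem}[Lower bound for all lotteries]\label{thm:lower}
For every $\rho>0$ there are $c_\rho,C_\rho,\gamma_\rho>0$ with the following property.
Let $K\ge C_\rho$, $N\ge C_\rho K$ and $n_0\ge K^2$.
There are revenues, displayed assortments and a family $\mathcal V$ of attractions, all with $v_{\max}=1$, $\Rs\ge\gamma_\rho$ and $\nmin=n_0$, such that every algorithm returning a lottery $\hat\pi$ satisfies
\[
\max_{v\in\mathcal V}\ \Pr\big(\SubOpt(\hat\pi)\ge c_\rho K^2/n_0\big)\ge\tfrac12 .
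\]
With uniform revenues, the same holds with $K$ in place of both occurrences of $K^2$.
\end{theorem}

\citet{lu2026} also study a varying-radius model.
There the adversary moves the prior $(v_i/(1+v([N])))_{i=0}^N$ to any $p$ within KL divergence $\rho_0$, and customers follow the MNL model with weights $p$.
We extend it to lotteries by letting one $p$ face every draw.

\begin{proposition}[Limits of the improvement]\label{prop:limits}
Suppose that each item is displayed alone $n_0$ times, with $n_0$ large.
In each case below there are two instances and a constant $c>0$ independent of $n_0$ such that every algorithm returning a lottery suffers the stated suboptimality on one of them with probability at least $1/4$.
\begin{enumerate}
\item[(a)] Objective \eqref{eq:obj} with $\rho<\log2$ and no lower bound on $\Rs$: at least $c/(\sqrt{n_0}\log n_0)$.
\item[(b)] The varying-radius model with $\rho_0=1/200$, known total attraction and optimal robust revenue above $1/6$: at least $c/\sqrt{n_0}$.
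\end{enumerate}
\end{proposition}

\begin{proof}[Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:limits}]
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Overview of Techniques}

\paragraph{Small relative errors cost nothing.}
The upper bound rests on a deterministic statement.

\begin{proposition}[Hedging]\label{prop:hedge}
Run Algorithm~\ref{alg} with any vector $0\le u\le v$ with $u_0=1$ in place of \eqref{eq:u}. Suppose that $\Rs>0$ and
\begin{equation}\label{eq:hyp}
\log\frac{1+v(\Ss)}{1+u(\Ss)}+\frac1m\le\kappa(\Rs/2).
\end{equation}
Then
\[
\SubOpt(\hat\pi)\le\frac{2\cE}{\rho\,(1+v(A))},\qquad\text{where}\quad
\cE=\sum_{i\in\Ss}\big((1-\sigma)v_i-u_i\big)_+ .
\]
\end{proposition}

An item contributes to $\cE$ only if its relative error exceeds $\sigma$, a threshold that does not shrink with the sample size.
Such an item was bought only polylogarithmically many times, so its attraction is $\widetilde O(K/\nmin)$.
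This is the source of the squared rate.

\paragraph{The gain from mixing.}
The coin gains an amount proportional to $v(A\triangle B)$, provided the dual weights of $A$ and $B$ are not nearly constant (Lemma~\ref{lem:mix}).
Small relative errors cost an amount proportional to $v(A\triangle\Ss)+v(B\triangle\Ss)$.
The reward for disagreeing with $A$ makes the gain dominate this cost.

\paragraph{Poorly covered items.}
An item of $A$ or $B$ may be far more attractive than its estimate, and could then flatten the dual weights.
Lemma~\ref{lem:spread} rules this out without any coverage.
If the weights were nearly constant, increasing the dual variable would certify a single assortment with robust revenue above $\Rs$.

\section{Conclusions}

The two descriptions of KL-robust assortment optimization agree on single assortments, but they have different minimax rates once lotteries are allowed.
Against a shift in utilities, a fair coin between two assortments squares the rate under item-wise coverage, and larger lotteries cannot improve that order.
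The sharp dependence on $\rho$ and $\Rs$ remains open, as does the complexity of computing the best lottery under a capacity constraint.

\appendix

\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}

Let $d\QQ/d\PP_v\propto\exp(-\sum_k\beta_kf([k]))$. We show that $(\pi_t,\QQ)$ is a saddle point.

\paragraph{Step 1: the law $\QQ$.}
Put $Y_j=(\min_{i<j}X_i,X_j,\dots,X_N)$.
By memorylessness, under $\PP_v$ the ranking of $X_0,\dots,X_{j-1}$ is independent of $Y_j$.
This is the classical independence of records; see \citet{nevzorov2001}.
The event $E_j=\{I([j])=j\}$ is determined by $Y_j$ and has probability $q_j$.
Off $E_j$ we have $I([j])=I([j-1])$. Induction on $k$ therefore gives
\[
\E\Big[e^{-\sum_{l\le k}\beta_lf([l])}\mathbf 1\{I([k])=i\}\Big]=Z_1\cdots Z_k\,\nu_k(i).
\]
For $l<j$, $f([l])$ depends only on the ranking of $X_0,\dots,X_{j-1}$.
For $l\ge j$, it is determined by $Y_j$ on $E_j$. Hence:
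\begin{quote}
$(\ast)$ Under $\QQ$, the conditional law of $I([j-1])$ given $Y_j$ is $\nu_{j-1}$. This holds on $E_j$ if $j\le k^\star$, and everywhere if $j=k^\star+1$.
\end{quote}
Also, if $S\supseteq[j-1]$, then $Y_j$ determines whether $I(S)=I([j-1])$, and otherwise it determines $I(S)$.

\paragraph{Step 2: no assortment earns more than $t$ under $\QQ$.}
Let $j$ be the least index missing from $S$, and suppose $j\le k^\star$.
Adding $j$ changes the choice only on $\{I(S\cup\{j\})=j\}$.
This event is determined by $Y_j$ and is contained in $E_j$.
Given $Y_j$, the displaced choice is either an item $i>j$, with $r_i\le r_j$, or $I([j-1])$, with mean revenue $\bar r_{j-1}\le r_j$ by $(\ast)$.
So adding $j$ does not lower $\E_\QQ f(S)$, and we may assume $S\supseteq[k^\star]$.
Given $Y_{k^\star+1}$, the choice from $S$ is then either an item of revenue at most $t$, or $I([k^\star])$, with mean revenue $\bar r_{k^\star}\le t$.
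Thus $\E_\QQ f(S)\le t$.
Since $t<V(0)$, this forces $\QQ\ne\PP_v$, so $s>0$.

\paragraph{Step 3: optimality.}
Let $k_1$ be the first index with $\beta_{k_1}>0$. Then $\bar r_{k_1}=\max\{r_{k_1+1},t\}$.
This equality persists at every later step $k$, because the mean of the bracket in \eqref{eq:rec} is then $r_k\ge\max\{r_{k+1},t\}$.
By $(\ast)$, $\E_\QQ f([k^\star])=t$ and
\[
\E_\QQ\big[f([k])-f([k-1])\big]=\QQ(E_k)(r_k-\bar r_{k-1})=0\qquad(k_1<k\le k^\star).
\]
So $\E_\QQ f(\pi_t)=t$ and $\KL(\QQ\|\PP_v)=\rho(t)$.
At this radius Step~2 bounds the robust revenue of every lottery by $t$, while $H(\pi_t,s;v)=t$.
Hence $\pi_t$ is optimal and $V(\rho(t))=t$.

By \eqref{eq:dual}, $V$ is convex and nonincreasing.
Let $\bar\rho=\log(1+v([N]))$.
For $\rho\ge\bar\rho$ the adversary can condition on $I([N])=0$, so $V(\rho)=0$.
For $\rho<\bar\rho$, $H([N],s';v)>0$ when $s'$ is large.
Thus $V$ is strictly decreasing on $[0,\bar\rho]$, and $\rho(\cdot)$ is its inverse.

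\paragraph{Step 4: strictness.}
Let $j$ be the least index with $r_j<V(0)$, and suppose $r_j>t$.
The set $[j-1]$ has nominal revenue $V(0)$ \citep{talluri2004}, whereas $\bar r_{j-1}\le r_j$.
So $k_1<j\le k^\star$.
By Step~3 the mean of the last bracket is $r_{k^\star}>t$, so $0<\beta_{k^\star}<s$.

Suppose that a single $S$ has robust revenue $t$, attained in \eqref{eq:dual} at $s'$.
By Step~2, \eqref{eq:dv} is an equality for $\QQ$ and $g=-s'f(S)$.
So $s'f(S)-sf(\pi_t)$ is constant, and the constant is $0$ because both terms vanish when option $0$ ranks first.
Compare the rankings that begin with $(k^\star,0)$ and with $(k^\star,1)$.
On these, $f(\pi_t)$ takes two different positive values.
But $f(S)$ is equal on them if $k^\star\in S$, and is zero on the first otherwise.
This is a contradiction. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

We have $H(S,s;v)\le1-\rho/s$ and $H(S,s;v)\to0$ as $s\to\infty$.
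Since $\Rs>0$, there is therefore $s^\star>\rho$ with $H(\Ss,s^\star;v)=\Rs$.
Keeping only the no-purchase term in \eqref{eq:dual} gives
\begin{equation}\label{eq:sbound}
\rho+sH(S,s;v)\le\log(1+v(S))\le L-2\qquad(|S|\le K).
\end{equation}
In particular $\omega\le1$ and $s^\star\le L/\Rs$.
Define $\xi_{S,s}=\exp\{(\rho-s(f(S)-\Rs))/2\}$, so that $\xi_{S,s}^2=z_{I(S)}(s,\Rs)$.
By the optimality of $\Rs$,
\begin{equation}\label{eq:opt}
\E\xi_{S,s}^2\ge1\quad\text{for all }|S|\le K\text{ and }s>0,\qquad\text{with equality at }(\Ss,s^\star).
\end{equation}
Call $(S,s)$ \emph{good} if $|S|\le K$, $\E\xi_{S,s}^2\le1+\omega/30$, and $z_i(s,\Rs)\le1+\omega/30$ for all $i\in S$.

\subsection{Proof of Proposition~\ref{prop:hedge}}

\paragraph{Step 1: nearly optimal dual variables.}
Let $\cJ=\{s\in\cG:T(s)\ge\hat t-\kappa(\hat t)\}$.
Every $i\in A_s$ has $z_i(s,T(s))<1$, and $u\le v$. So \eqref{eq:linear} gives
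\begin{equation}\label{eq:mono}
T(s)\le H(A_s,s;v)\le\Rs\qquad(s\in\cG).
\end{equation}
Let $s'$ be the largest grid point not above $s^\star$, so that $0\le\rho/s'-\rho/s^\star\le1/m$.
By Jensen's inequality $H+\rho/s$ is nonincreasing in $s$, and hence $H(\Ss,s';v)\ge\Rs-1/m$.
For any attractions $w$ and $i\in S$,
\[
\frac{\partial H(S,s;w)}{\partial w_i}
=\frac{1-e^{-sr_i}/\E_{\PP_w}[e^{-sf(S)}]}{s(1+w(S))}
\le\frac{1-e^{-s}}{s(1+w(S))}\le\frac1{1+w(S)}.
\]
Integrating from $u$ to $v$ and using \eqref{eq:hyp} gives $T(s')\ge\Rs-\kappa(\Rs/2)$.
Thus $\Rs/2\le\hat t\le\Rs$ and $s'\in\cJ$. Moreover,
\begin{equation}\label{eq:close}
0\le s^\star-s'\le\frac{(s^\star)^2}{\rho m}\le\frac{L^2\kappa(\Rs)}{\rho(\Rs)^2}\le\frac\sigma2 .
\end{equation}
Every $s\in\cJ$ has $T(s)\ge\Rs-2\kappa(\Rs)\ge\Rs/2$.
By \eqref{eq:sbound} and \eqref{eq:mono}, it therefore satisfies
\begin{equation}\label{eq:eta}
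s\le\bar s:=\frac{2L}{\Rs},\qquad
0\le\bar s\,(\Rs-T(s))\le\eta:=0.016\,\omega(\sigma\Rs)^2 .
\end{equation}
Since $z_i(s,\Rs)=e^{s(\Rs-T(s))}z_i(s,T(s))$, we get $\E\xi_{A_s,s}^2\le e^\eta$ and $z_i(s,\Rs)\le e^\eta$ on $A_s$.
As $e^\eta\le1+2\eta$, the pair $(A_s,s)$ is good for every $s\in\cJ$.

\paragraph{Step 2: the first branch.}
Here the coin is between $A_{s_1}$ and $A_{s_2}$, where $s_1,s_2\in\cJ$ and $s_2>s_1+\sigma$.
Write $\xi_j=\xi_{A_{s_j},s_j}$.
On $\{I(A_{s_2})=0\}$ we have $\xi_2^2=z_0(s_2,\Rs)$ and $\xi_1\le e^{-\sigma\Rs/2}\xi_2$.
By Lemma~\ref{lem:spread}(a),
\[
\E(\xi_1-\xi_2)^2\ge\frac\omega2\big(1-e^{-\sigma\Rs/2}\big)^2\ge\frac{\omega(\sigma\Rs)^2}{10}\ge6\eta .
\]
Take any $\QQ$ in the KL ball, and put $x_j=\E_\QQ f(A_{s_j})-\Rs$.
Applying \eqref{eq:dv} to $g=\log(\xi_1\xi_2)$ gives
\[
s_1x_1+s_2x_2\ge-2\log\E[\xi_1\xi_2]\ge2-2\E[\xi_1\xi_2]
=2-\E\xi_1^2-\E\xi_2^2+\E(\xi_1-\xi_2)^2\ge2\eta .
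\]
By \eqref{eq:dual}, \eqref{eq:mono} and \eqref{eq:eta}, $x_j\ge-\eta/\bar s$, so $(\bar s-s_j)x_j\ge-\eta$.
Adding these bounds gives $\bar s(x_1+x_2)\ge0$. Hence $\SubOpt(\hat\pi)\le0$.

\paragraph{Step 3: in the second branch, both assortments are good at $s^\star$.}
Now $|s'-\hat s|\le\sigma$, because $s'\in\cJ$.
Write $z_i=z_i(s^\star,\Rs)$, $\xi_S=\xi_{S,s^\star}$ and $\theta=10\sigma$.
By \eqref{eq:close} and \eqref{eq:eta}, every option $i$, including $0$, satisfies
\begin{equation}\label{eq:zz}
|\log z_i-\log\hat z_i|\le|\hat s-s^\star|+\hat s(\Rs-\hat t)\le2\sigma .
\end{equation}
We have $\hat z_i<1$ on $A$, and $\E\hat z_{I(A)}\le1$ by \eqref{eq:mono}.
So $(A,s^\star)$ is good, and Lemma~\ref{lem:spread}(a) gives $v(A)\le2z_0/\omega$.

For any weights $w$ and any $S$, the definition of $g$ gives
\begin{equation}\label{eq:bonus}
\sum_{i\in S}w_ig_i=\sum_{i\in S}w_i(1-\hat z_i)+\theta w(S\triangle A)-\theta w(A).
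\end{equation}
For $w=u$, the set $B$ maximizes this sum.
Comparing it with $A$, for which $\sum_{A_+}u_i(1-\hat z_i)=0$, gives $\sum_{B_+}u_i(\hat z_i-1)\le\theta u(A\triangle B)$.
Therefore $\sum_{B_+}u_i(\hat z_i-1-\theta)\le\theta u(A)$.
The terms with $i\in B$ are negative, since $g_i>0$ there. So we may replace $u$ by $v$:
\[
\sum_{i\in B_+}v_i(\hat z_i-1-\theta)\le\theta v(A)\le\frac{2\theta}{\omega}z_0 .
\]
Divide by $1+v(B)$, and use \eqref{eq:zz} together with $z_0/(1+v(B))\le\E\xi_B^2$. This gives
\[
\E\xi_B^2\le\frac{1+\theta}{e^{-2\sigma}-2\theta/\omega}\le\frac{1+0.01\omega}{1-0.022\omega}\le1+\frac\omega{30}.
\]
Each $i\in B$ has $z_i\le e^{2\sigma}(1+\theta)$, which obeys the same bound. Thus $(B,s^\star)$ is good.

\paragraph{Step 4: comparison with $\Ss$.}
Let $\Gamma(S)=\sum_{i\in S_+}v_i(1-z_i)$ and $d(S,S')=v(S\triangle S')$.
By \eqref{eq:opt}, $\Gamma(\Ss)=0$ and $\Gamma(\Ss\setminus\{i\})\le0$, so $z_i\le1$ on $\Ss$.
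Also $\hat z_i\le1+\theta$ on $A\cup B$. Hence \eqref{eq:zz} implies
\begin{equation}\label{eq:3sigma}
|z_i-\hat z_i|\le3\sigma\qquad(i\in A\cup B\cup\Ss).
\end{equation}
Suppose $S=\Top((u_ic_i)_i)$ with all $c_i\le2$. Then $c_i>0$ on $S$, and
\[
\sum_{S\setminus\Ss}v_ic_i\ \ge\sum_{S\setminus\Ss}u_ic_i\ \ge\sum_{\Ss\setminus S}u_ic_i\
\ge\sum_{\Ss\setminus S}v_ic_i-2\sigma d(S,\Ss)-2\cE .
\]
The last step uses $v_i-u_i\le\sigma v_i+((1-\sigma)v_i-u_i)_+$.
Apply this to $A$ with $c=1-\hat z$, and to $B$ with $c=g$.
By \eqref{eq:bonus} with $w=v$, and by \eqref{eq:3sigma},
\begin{align*}
\Gamma(A)&\ge-5\sigma d(A,\Ss)-2\cE,\\
\Gamma(B)&\ge\theta d(A,\Ss)-\theta d(A,B)-5\sigma d(B,\Ss)-2\cE .
\end{align*}
Since $d(B,\Ss)\le d(A,B)+d(A,\Ss)$ and $\theta=10\sigma$, the terms in $d(A,\Ss)$ cancel:
\[
\Gamma(A)+\Gamma(B)\ge-15\sigma d(A,B)-4\cE .
\]

\paragraph{Step 5: finishing the proof.}
By Step~3 and Lemma~\ref{lem:spread}(b), both $1-(\E\xi_A)^2$ and $1-(\E\xi_B)^2$ are at least $\omega/20\ge15\sigma$.
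Lemma~\ref{lem:mix} and Step~4 then give $\E[\xi_A\xi_B]\le1+2\cE/(1+v(A\cup B))$.
Since $s^\star>\rho$,
\[
R_\rho(\hat\pi;v)\ge H(\hat\pi,s^\star;v)=\Rs-\frac{\log\E[\xi_A\xi_B]}{s^\star}
\ge\Rs-\frac{2\cE}{\rho(1+v(A))}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Work on the event of Lemma~\ref{lem:conc}, and let $D=\sum_{i\in\Ss}h_i^2$.
In general $\mu_i\ge n_i/(1+Kv_{\max})$, so $D\le\Lambda$.
Under uniform revenues $H(S,s;w)$ is strictly increasing in $w(S)$.
Hence $\Ss$ maximizes $v(S)$ and $A$ maximizes $u(S)$ over $|S|\le K$.
In that case $\mu_i\ge n_i/(1+v(\Ss))$, so $D\le(1+v(\Ss))\Lambda$.

We have $v_i-u_i\le2h_i\sqrt{v_i}$. In both cases, Cauchy--Schwarz gives
\[
x:=\frac{v(\Ss)-u(\Ss)}{1+v(\Ss)}\le2\sqrt{\frac{D}{1+v(\Ss)}}\le2\sqrt\Lambda .
\]
Under the condition in (i), $x\le1/2$ and $-\log(1-x)+1/m\le5\sqrt\Lambda\le\kappa(\Rs/2)$.
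So Proposition~\ref{prop:hedge} applies.
Since $2h_i\sqrt{v_i}\le\sigma v_i+h_i^2/\sigma$, we have $\cE\le D/\sigma$.
Under uniform revenues we also have $1+v(A)\ge1+u(\Ss)\ge(1+v(\Ss))/2$.
In both cases $\SubOpt(\hat\pi)\le4\Lambda/(\rho\sigma)$, which is (i).

The condition in (ii) gives $h_i\le\sigma\sqrt{v_i}/2$ on $\Ss$, so $\cE=0$.
For (iii), if the condition in (i) fails, the claimed bound exceeds $1$.
Otherwise it follows from (i), because $\kappa(\Rs/2)^2\le\rho\sigma$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $\varphi(x)$ be the robust revenue of an assortment with unit revenues and total attraction $x$:
\begin{equation}\label{eq:phi}
\varphi(x)=\sup_{s>0}\frac1s\Big(\log\frac{1+x}{1+xe^{-s}}-\rho\Big).
\end{equation}
It is nondecreasing, and it is positive exactly when $1+x>e^\rho$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: instances and data.}
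Let $k_0=\lceil e^\rho\rceil$, $K\ge2k_0$, $k=K-k_0$ and $\gamma_\rho=\varphi(k_0)>0$.
Let $s_0$ attain \eqref{eq:phi} at $x=k_0$.
At $s=s_0$, the expression in \eqref{eq:phi} has a positive continuous derivative in $x$.
So there is $c=c(\rho)>0$ with $\varphi(k_0+x)\ge\gamma_\rho+cx$ for $x\in[0,1]$.
Put $M=\lceil12(1+k_0)/c\rceil$.

The items are as follows.
\begin{itemize}
\item A set $F$ of $k_0$ items has attraction $1$ and revenue $1$.
\item There are $k$ groups of $M$ items with revenue $1$. In each group, one hidden item has attraction $h=K/(Mn_0)$ and the others have attraction $0$.
\item There are $K-1$ fillers with attraction $1$ and revenue $0$, as in \citet{han2025}.
\end{itemize}
Any remaining items have attraction $0$ and revenue $1$.
Each item of $F$ and of the groups is displayed $n_0$ times, accompanied by all the fillers and nothing else.
For uniform revenues, omit the fillers and take $h=1/(Mn_0)$.

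Let $U$ be the set of hidden items.
In both cases $kh\le1$, $\Ss=F\cup U$, $\nmin=n_0$ and $\Rs\ge\gamma_\rho+ckh$.

\paragraph{Step 2: few hidden items are found.}
Draw the hidden items independently and uniformly within their groups.
Each is ever bought with probability at most $1/M$.
If it is not bought, its posterior is uniform on its group.
Indeed, given that it is not chosen, its displays have the same choice law as those of an item with attraction $0$.
Hence $Y=\sum_S\hat\pi(S)|S\cap U|$ has mean at most $k/M+K/M\le3k/M$.
By Markov's inequality, $(1+k_0)Y\le ck/2$ with probability at least $1/2$.

\paragraph{Step 3: one shift bounds every lottery.}
Let $d\QQ/d\PP_v\propto e^{-s_0f(F)}$.
The first-order condition for $s_0$ gives $\KL(\QQ\|\PP_v)=\rho$ and $\E_\QQ f(F)=\gamma_\rho$.
The density is at most $1+k_0$.
For every $S$,
\[
f(S)\le f(F)+\sum_{i\in S\cap U}\mathbf 1\{X_i<X_0\},
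\]
and $\PP_v(X_i<X_0)\le h$ for $i\in U$.
Thus $R_\rho(\hat\pi;v)\le\gamma_\rho+(1+k_0)hY$.
So $\SubOpt(\hat\pi)\ge ckh/2\ge cKh/4$ with probability at least $1/2$, on average over $U$ and hence for some $U$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

In both parts take $h=c_1/\sqrt{n_0}$, with $c_1$ so small that the two data laws are within total variation $1/2$.
Then any test between them errs with probability at least $1/4$ on one of them.

\paragraph{Part (a).}
Let $N=2$, $K=1$, $v_2=1$, and let $v_1$ be $e^\rho-1$ or $e^\rho-1+h\le1$.
Put $t_h=\varphi(e^\rho-1+h)$ and $r=(1,t_h/2)$.
Taking $e^{-s}=h/6$ in \eqref{eq:phi} gives $t_h\ge h/(6\log(6/h))$.
Let $y=\hat\pi(\{2\})$.
Under the worst shift for $\{1\}$, the lottery earns at most $(1-y)\varphi(v_1)+yt_h/2$.
So its suboptimality is at least $(\varphi(1)-y)t_h/2$ in the first instance, and at least $yt_h/2$ in the second.
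The test $y\ge\varphi(1)/2$ gives the claim.

\paragraph{Part (b).}
Let $N=3$ and $K=2$. For $|x|\le0.01$, take the prior $(0.4,\,0.2+x,\,0.2,\,0.2-x)$ on $\{0,1,2,3\}$.
Its total attraction does not depend on $x$.
Let $t(x)$ be the least value of $p_1/(p_0+p_1)$ over its KL ball.
The two instances are $x=\pm h$, with $r=(1,t(0),0)$.

The least KL cost of making $p_1/(p_0+p_1)=t$ is $-\log(\Phi(t,x)+0.4-x)$, where
\[
\Phi(t,x)=\Big(\frac{0.4}{1-t}\Big)^{1-t}\Big(\frac{0.2+x}{t}\Big)^t .
\]
So $t(x)$ is the root of $\Phi=e^{-\rho_0}-0.4+x$ below $(0.2+x)/(0.6+x)$.
At $x=0$ we have $\partial_t\Phi>0$ and $\partial_x\Phi=5t\Phi<1$, since $t<1/3$ and $\Phi<0.6$.
The implicit function theorem gives $t'(0)>0$.

Write $R(S;p)$ for the MNL revenue under $p$, and put $w=p_2/(p_0+p_1+p_2)$.
By Pinsker's inequality, every $p$ in the ball is within total variation $0.05$ of its center.
Hence $1/7\le w\le1/2$ and $R(\{1\};p)>1/6\ge R(\{2\};p)$.
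Removing item $3$ never lowers revenue.
We may therefore assume that $\hat\pi$ offers $\{1,2\}$ with probability $y$ and $\{1\}$ otherwise. Note that
\[
R(\{1,2\};p)=(1-w)R(\{1\};p)+w\,t(0).
\]
For $x=h$, the worst prior for $\{1\}$ shows that the suboptimality is at least $y(t(h)-t(0))/7$.
For $x=-h$, let $b$ be the robust revenue of $\{1,2\}$.
The worst prior for $\{1\}$ shows that $t(0)-b\ge(t(0)-t(-h))/2$.
At the worst prior for $\{1,2\}$, we have $R(\{1\};p)=b-\frac w{1-w}(t(0)-b)$.
So the suboptimality is at least $(1-y)(t(0)-t(-h))/12$.
The test $y\ge1/2$ gives the claim. \qed

\section{Technical Lemmas}

\begin{lemma}[Gain from mixing]\label{lem:mix}
Let $z_0,\dots,z_N>0$, $\xi_S=\sqrt{z_{I(S)}}$ and $\Gamma(S)=\sum_{i\in S_+}v_i(1-z_i)$. For all $A,B$,
\begin{multline*}
2\big(1+v(A\cup B)\big)\big(1-\E[\xi_A\xi_B]\big)\\
\ge\Gamma(A)+\Gamma(B)+v(A\setminus B)\big(1-(\E\xi_B)^2\big)+v(B\setminus A)\big(1-(\E\xi_A)^2\big).
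\end{multline*}
\end{lemma}

\begin{proof}
Condition on $I(A\cup B)=i$.
If $i\in(A\cap B)_+$, then $\xi_A\xi_B=z_i$.
If $i\in A\setminus B$, then $I(A)=i$, and by memorylessness $I(B)$ keeps its unconditional law.
The conditional mean of $2(1-\xi_A\xi_B)$ is then
\[
2-2\sqrt{z_i}\,\E\xi_B\ge(1-z_i)+\big(1-(\E\xi_B)^2\big).
\]
The case $i\in B\setminus A$ is symmetric. Multiply by $v_i$ and sum over $i\in(A\cup B)_+$.
\end{proof}

\begin{lemma}[Good pairs have spread-out weights]\label{lem:spread}
In the setting of Appendix~\ref{app:upper}, every good pair $(S,s)$ satisfies
\[
\text{(a)}\quad\frac{z_0(s,\Rs)}{1+v(S)}\ge\frac\omega2,\qquad\qquad
\text{(b)}\quad\E\xi_{S,s}\le1-\frac\omega{20}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_{S,s}$ and $p=1+1/L\le3/2$, and let $q$ be the left side of (a).
Since $\xi^{2p}=e^\omega\xi_{S,ps}^2$, \eqref{eq:opt} gives $\E\xi^{2p}\ge1+\omega$.
Since $q\le\E\xi^2$, we have $\xi^2\le z_0(s,\Rs)\le(1+\omega/30)(1+v(S))\le e^L$.

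For (a), note that $\xi^{2/L}\le e$ always, and $\xi^{2/L}\le1+\omega/30$ on a purchase. Therefore
\[
1+\omega\le eq+(1+\omega/30)(\E\xi^2-q)\le(e-1)q+(1+\omega/30)^2\le(e-1)q+1+0.07\omega .
\]
This gives $q\ge\omega/2$.

For (b), let $\psi(x)=x^{2p}-1-p(x^2-1)$.
Then $\psi(1)=\psi'(1)=0$, and $\psi''(x)=2p((2p-1)x^{2/L}-1)\le14$ on $(0,e^{L/2}]$.
So $\psi(x)\le7(x-1)^2$ there, and
\[
\omega-\frac32\cdot\frac\omega{30}\le\E\psi(\xi)\le7\,\E(\xi-1)^2\le7\Big(\frac\omega{30}+2(1-\E\xi)\Big).
\]
Rearranging gives $1-\E\xi\ge43\omega/840\ge\omega/20$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\mu_i=\sum_{k:\,i\in S_k}(1+v(S_k))^{-1}$ and $h_i=\sqrt{v_i}-\sqrt{u_i}$, with $u$ given by \eqref{eq:u}.
With probability at least $1-\delta$, all $i\in[N]$ satisfy $h_i\ge0$ and $\mu_ih_i^2\le8(1+v_i)\ell$.
\end{lemma}

\begin{proof}
Let $W$ be a sum of independent Bernoulli variables with mean $\mu$.
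The Chernoff exponent for either tail at $y$ is at least $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$.
Hence $|\sqrt W-\sqrt\mu|\le\sqrt\ell$ with probability at least $1-2e^{-\ell}$.
The counts $\tau_i$ and $\tau_i^0$ are such sums, with means $v_i\mu_i$ and $\mu_i$.
By a union bound, the inequality holds for all $2N$ counts with probability at least $1-\delta$.
If $\mu_i=0$, then $u_i=0$ and the claim is trivial. Otherwise,
\[
\frac{\sqrt{v_i\mu_i}-2\sqrt\ell}{\sqrt{\mu_i}+2\sqrt\ell}\le\sqrt{u_i}\le\sqrt{v_i},
\]
so $0\le h_i\le2(1+\sqrt{v_i})\sqrt{\ell/\mu_i}$. Squaring gives the claim.
\end{proof}

\end{document}
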